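\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\F}{\mathbb F}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\lk}{\mathrm{lk}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Optimal Embeddings in Maximum Classes\\ Over $k$-ary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke, Meng, Moran, and Shaeiri recently proved a tight Sauer inequality for the list Daniely--Shalev-Shwartz ($\ell$-DS) dimension, and proposed to study the \emph{maximum} classes, which attain it. A natural strengthening of their inequality would place every class of small dimension inside a maximum class of small dimension.

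We determine exactly how far such a strengthening can go. For all $\ell,d\ge1$, every class of $\ell$-DS dimension at most $d$ on $n$ points lies in a maximum class of dimension $n-\lfloor n/(d+1)\rfloor$, once $\ell$ labels are added to the alphabet. Some such classes lie in no maximum class of smaller dimension, however many labels are added. In particular, a class of dimension one can require dimension $\lceil n/2\rceil$. More generally, if a family $\cF$ of sets of size at least two is required not to be shattered, the optimal dimension is $n$ minus the matching number of $\cF$. The lower bound turns the polynomial proof of the inequality into a chain complex, and uses homology to bound the length of that complex.

The same complex yields an explicit example over the smallest nontrivial alphabet. For every $\ell\ge2$, a class of $\ell$-DS dimension one with $\ell+1$ labels can require dimension $\Omega(\log n)$.
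\end{abstract}

\section{Introduction}

The Sauer--Shelah--Perles Lemma bounds the size of a binary class of given VC dimension, and the classes that attain the bound are called \emph{maximum}. They are much better understood than general classes. Since learning rules and compression schemes pass to subclasses, one would like to know whether every class lies inside a maximum class of comparable dimension.

In multiclass and list prediction, the role of the VC dimension is played by the DS and $\ell$-DS dimensions \cite{DS14,BCDMY22,CP23}. Here the question could not be posed until recently, because no tight inequality was available. Hanneke, Meng, Moran, and Shaeiri \cite{HMMS26} found one. They suggested the study of its maximum classes, in connection with the search for a combinatorial proof of the inequality.

In this work we find the exact worst-case cost of embedding a class in a maximum class, for every number of points, list size, and dimension. The cost is linear in the number of points, already for classes of dimension one.

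\paragraph{Binary Alphabets.}
Floyd and Warmuth \cite{FW95} proposed embeddings in maximum classes as a route to sample compression. Every class of VC dimension one lies in a maximum class of dimension one, but in higher dimensions an increase can be necessary; see \cite{FW95}. The work closest to ours is that of Chase, Chornomaz, Hanneke, Moran, and Yehudayoff \cite{CCHMY24}. They showed that a class of VC dimension $d$ can require dimension $2^d-1$, even if the host is only required to be extremal. Their proof applies a topological Radon theorem to the cube complex of the host. It proceeds through the dual VC dimension of the given class, so the resulting bound is at most logarithmic in the number of points.

\subsection*{Beyond Binary Alphabets}

\paragraph{Pseudo-cubes and maximum classes.}
Write $[n]=\{1,\dots,n\}$, and let $Y$ be a nonempty finite alphabet. A \emph{line in direction $i$} consists of all vectors that agree with a given vector outside coordinate $i$. An \emph{$r$-pseudo-cube} is a nonempty finite set of vectors that meets every line in either no points or at least $r$ points. Projections of an $r$-pseudo-cube are again $r$-pseudo-cubes. So are its nonempty \emph{slices}, which are obtained by fixing the values of some coordinates and deleting those coordinates.

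A class $\cH\subseteq Y^n$ \emph{$\ell$-shatters} a nonempty set $S\subseteq[n]$ if the projection $\cH|_S$ contains an $(\ell+1)$-pseudo-cube. The largest size of such a set is $\DS_\ell(\cH)$, taken to be $0$ if there is none. For $|Y|=k>\ell$, the inequality of \cite[Theorem 2.1]{HMMS26} reads
\begin{equation}\label{eq:sauer}
\DS_\ell(\cH)\le D\quad\Longrightarrow\quad
|\cH|\le \Phi_D:=\sum_{i=0}^{D}\binom ni(k-\ell)^i\ell^{\,n-i}.
\end{equation}
For $0\le D\le n$, a class $\cM$ is \emph{$\ell$-maximum of dimension $D$} if $\DS_\ell(\cM)\le D$ and $|\cM|=\Phi_D$. By \eqref{eq:sauer}, its dimension is then exactly $D$.

\medskip
\noindent\textbf{Example 1} (\cite{HMMS26})\textbf{.}
Fix a set $O$ of $\ell$ labels, and let $w(x)$ count the entries of $x$ outside $O$. The class $\{w\le D\}$ has $\Phi_D$ elements. Every $(\ell+1)$-pseudo-cube contains a vector with no entry in $O$, because we can leave $O$ one coordinate at a time. Hence $\{w\le D\}$ is $\ell$-maximum of dimension $D$.

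\medskip
\noindent\textbf{Example 2.}
Let $\ell=1$ and $n=2$, and read a class as a subgraph of $K_{k,k}$. The classes of dimension at most one are the forests, and the maximum classes of dimension one are the spanning trees. Thus embedding costs nothing. For a class of dimension one on more points, we could split the coordinates into pairs, extend the forest on each pair to a spanning tree, and take the product. This suggests an upper bound of $\lceil n/2\rceil$.

\medskip
The pairing in Example~2 uses only $\lfloor n/2\rfloor$ of the $\binom n2$ available constraints. Our main theorem shows that it is nevertheless optimal.

\paragraph{Related work.}
The case $n=3$, $d=\ell=1$ has a counterpart in phylogenetics, where three pairwise compatible characters need not fit on a common tree \cite{Fit75}. Lower bounds for multiclass and list compression \cite{Pab24,HMW24} show that the program of Floyd and Warmuth must fail somewhere in these settings, but they do not locate the failure in the embedding step. They also concern a smaller quantity: at DS dimension $d$, samples of size $n$ compress to size $O(d\log n)$ \cite{Pab26}. Chepoi and Maat \cite{CM26} extend extremal classes to larger alphabets in a different way. Their classes are isometric in the Hamming graph, which the spanning trees of Example~2 need not be.

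\section{The Formula}

\paragraph{Completions and matchings.}
The \emph{completion dimension} $\comp_\ell(\cH)$ of $\cH\subseteq Y^n$ is the least dimension of an $\ell$-maximum class that contains $\cH$, over any finite alphabet containing $Y$. For a family $\cF$ of subsets of $[n]$, the \emph{matching number} $\nu(\cF)$ is the largest number of pairwise disjoint members of $\cF$.

\begin{mdframed}
\begin{theorem}[Optimal embeddings in maximum classes]\label{thm:main}
Let $\ell,n\ge1$, and let $\cF$ be a family of subsets of $[n]$, each of size at least two. Among classes over finite alphabets,
\[
\max\{\comp_\ell(\cH):\ \cH\text{ $\ell$-shatters no member of }\cF\}=n-\nu(\cF).
\]
In particular, for every $d\ge1$,
\[
\max\{\comp_\ell(\cH):\ \DS_\ell(\cH)\le d\}=n-\Big\lfloor\frac n{d+1}\Big\rfloor .
\]
The upper bounds are attained with only $\ell$ additional labels.
\end{theorem}
\end{mdframed}

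The second formula is the case in which $\cF$ consists of all sets of size $d+1$. The first says that each of several disjoint unshattered sets saves one dimension, and that in the worst case overlapping sets save nothing more.

\paragraph{Organization of the remainder of the paper.}
Section~\ref{sec:proof} proves the theorem, and Section~\ref{sec:discussion} discusses its consequences and some open problems. Section~\ref{sec:small} treats small alphabets, and uses only Lemmas~\ref{lem:class} and~\ref{lem:model}. We assume familiarity with basic simplicial homology.

\subsection{Proof}\label{sec:proof}

The upper bound is a direct construction, which we give first. For the lower bound, we build the class from a colored simplicial complex $\Delta$, and argue in three steps.
\begin{itemize}
\item A maximum class of dimension $D$ that contains this class yields a chain complex of length $D$, which we call a \emph{model} of $\Delta$.
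\item A model can be shortened on passing to a subcomplex whose cycles can be filled in many disjoint ways. Models of length zero exist only in trivial cases.
\item Cycles of degree at most $n-\nu(\cF)-2$ can be filled without shattering any member of $\cF$.
\end{itemize}

\paragraph{The Completion.}
Suppose $\cH\subseteq Y^n$ $\ell$-shatters no member of $\cF$. Add a set $O$ of $\ell$ new labels, put $Y'=Y\cup O$, and define $w$ as in Example~1. Partition $[n]$ into \emph{blocks}: $\nu(\cF)$ disjoint members of $\cF$, and singletons. For each block $B$ we construct a function $\rho_B:(Y')^B\to\{0,\dots,|B|\}$ such that
\begin{enumerate}
\item[(a)] $\rho_B$ takes each value as often as $w$ does;
\item[(b)] $\DS_\ell(\{\rho_B\le j\})\le j$ for every $j\ge0$;
\item[(c)] if $B\in\cF$, then $\rho_B\le |B|-1$ on $\cH|_B$.
\end{enumerate}
For a singleton, take $\rho_B=w$. Now let $B\in\cF$ and $b=|B|$. No subset of $\cH|_B$ is an $(\ell+1)$-pseudo-cube. We can therefore exhaust $\cH|_B$ by repeatedly removing all remaining points on a line that holds between $1$ and $\ell$ of them. This gives distinct lines $L_1,\dots,L_m$ in $(Y')^B$ and a partition $P_1,\dots,P_m$ of $\cH|_B$ with
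\[
P_t=L_t\cap(P_t\cup\dots\cup P_m),\qquad 1\le|P_t|\le\ell .
\]
Exactly $\ell$ points of $L_t$ have an entry in $O$, and they all have $w=b-1$. Let $R_t$ consist of $|P_t|$ of them. Such a point determines the line $L_t$, so the sets $R_t$ are disjoint. Define $\rho_B$ to be $b-1$ on $\cH|_B$, to be $b$ on $\bigcup_tR_t$, and to be $w$ elsewhere.

Properties (a) and (c) are immediate, and (b) follows from Example~1 unless $j=b-1$. Suppose that $\{\rho_B\le b-1\}$ contains an $(\ell+1)$-pseudo-cube $\Pi$. By Example~1, $\Pi$ meets $\cH|_B$. Let $t$ be least such that $\Pi$ meets $P_t$. Each point of $\Pi\cap L_t$ either lies in $P_t$, or has an entry in $O$ and lies outside $R_t$. Thus $1\le|\Pi\cap L_t|\le\ell$, a contradiction.

Set $D=n-\nu(\cF)$ and
\[
\cM=\Big\{x\in(Y')^n:\ \sum_B\rho_B(x|_B)\le D\Big\}.
\]
Then $|\cM|=\Phi_D$ by (a), and $\cH\subseteq\cM$ by (c). Suppose $\cM|_S$ contains an $(\ell+1)$-pseudo-cube, and let $B$ be a block that meets $S$. By (b), the projection of the pseudo-cube to $S\cap B$ contains a pattern all of whose extensions to $B$ have $\rho_B\ge|S\cap B|$. Pass to the slice at this pattern and continue with the next block. We end with an element of $\cM|_S$ all of whose extensions have $\sum_B\rho_B\ge|S|$. Hence $|S|\le D$, and $\cM$ is $\ell$-maximum of dimension $D$. This proves the upper bound.

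\paragraph{The Class.}
A \emph{colored complex} is a simplicial complex whose vertices have colors in $[n]$ and whose faces are \emph{rainbow}, meaning that they repeat no color. The empty set is always a face. We write $\col(\sigma)$ for the set of colors of $\sigma$, and $\Delta-W$ for the complex obtained by deleting the vertices in $W$. The faces with color set $S$ can be read as vectors indexed by $S$. We say that $\Delta$ \emph{shatters} $S$ if these vectors contain a $2$-pseudo-cube, and that $\Delta$ is \emph{$\cF$-free} if it shatters no member of $\cF$.

Let $\Delta$ be finite. Name its vertices by labels, with different names for vertices of the same color, and let $Z$ be a set of $\ell-1$ further labels. We define a class $\cH(\Delta)$ by padding the faces, as is done for partial concept classes in \cite{Pab24,HMW24}.
\begin{itemize}
\item If $\ell\ge2$, take every face and fill its missing coordinates with labels from $Z$, in all possible ways.
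\item If $\ell=1$, take every maximal face $\sigma$ and fill its missing coordinates with a new label $\star_\sigma$.
\end{itemize}
In both cases, every face $\sigma$ satisfies
\begin{equation}\label{eq:box}
\beta(\sigma):=\prod_{v\in\sigma}(\{v\}\cup Z)\ \subseteq\ \cH(\Delta)|_{\col(\sigma)} .
\end{equation}
Each side of the box $\beta(\sigma)$ has exactly $\ell$ labels.

\begin{lemma}\label{lem:class}
If $\Delta$ is $\cF$-free, then $\cH(\Delta)$ $\ell$-shatters no member of $\cF$.
\end{lemma}

\begin{proof}
Let $|S|\ge2$, and let $\Pi\subseteq\cH(\Delta)|_S$ be an $(\ell+1)$-pseudo-cube. If $\ell\ge2$, then $\Pi$ has vectors with no entry in $Z$, as in Example~1. They are faces of $\Delta$, and they form a $2$-pseudo-cube because $|Z|=\ell-1$. If $\ell=1$, each entry of a vector in $\Pi$ is shared with another vector in $\Pi$, namely a neighbor in a different direction. So no label $\star_\sigma$ occurs in $\Pi$. In either case $\Delta$ shatters $S$.
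\end{proof}

\paragraph{The Chain Complex.}
From now on all coefficients lie in an infinite field $\F$ of characteristic two, so that signs can be ignored. A \emph{$j$-flag} of $\Delta$ is a sequence of faces $\sigma_0\subsetneq\dots\subsetneq\sigma_j$. Its \emph{bottom} $\sigma_0$ may be empty. Let $\Fl_j(\Delta)$ be the vector space with the $j$-flags as a basis. For $j\ge1$, the boundary of a $j$-flag is the sum of the flags obtained by omitting one face.

\begin{definition}
A \emph{model of length $D$} of a finite colored complex $\Delta$ consists of
\begin{itemize}
\item a finite-dimensional chain complex $(Q_j)_{j\ge0}$ with $Q_j=0$ for $j>D$, and a functional $\varepsilon:Q_0\to\F$ with $\varepsilon\partial=0$;
\item a basis of each $Q_j$, whose elements are called \emph{cells}, and a rainbow set $\lambda(q)$ of vertices of $\Delta$ for each cell $q$;
\item a chain map $\varphi:\Fl(\Delta)\to Q$.
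\end{itemize}
These must satisfy the following conditions.
\begin{enumerate}
\item[(M1)] For each cell $q$, the chain $\partial q$ involves only cells $q'$ with $\lambda(q')\supseteq\lambda(q)$.
\item[(M2)] If a flag $s$ has bottom $\sigma$, then $\varphi(s)$ involves only cells $q$ with $\lambda(q)\supseteq\sigma$.
\item[(M3)] $\varepsilon\varphi(\sigma)=1$ for every face $\sigma$.
\end{enumerate}
\end{definition}

For a binary maximum class, $Q$ would be the chain complex of its cube complex, and $\lambda(q)$ would record the entries that are constant on the cube $q$. The map $\varphi$ plays the role of the continuous map in \cite[Proposition 11]{CCHMY24}. For general $k$ and $\ell$, we obtain a substitute for the cube complex from polynomials.

Regard an alphabet $Y$ of size $k>\ell$ as a subset of $\F$. For an exponent vector $e$, let $\hi(e)=\{i:e_i\ge\ell\}$, and put
\[
E=\{e\in\{0,\dots,k-1\}^n:\ |\hi(e)|\le D\},\qquad\text{so that } |E|=\Phi_D .
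\]
For functions on a class $\cM$, write $\langle f,g\rangle=\sum_{x\in\cM}f(x)g(x)$. The next lemma is the core of the proof of \eqref{eq:sauer}. We include a short argument to make clear that it holds over $\F$.

\begin{lemma}[\cite{HMMS26}]\label{lem:span}
If $\cM\subseteq Y^n$ and $\DS_\ell(\cM)\le D$, then the monomials $x^e$ with $e\in E$ span the functions $\cM\to\F$.
\end{lemma}

\begin{proof}
Otherwise some $f\neq0$ is orthogonal to all of them. By interpolation, $\langle f,x^e\rangle\ne0$ for some $e\in\{0,\dots,k-1\}^n$. Choose $e$ with $S=\hi(e)$ as small as possible; then $|S|>D$. The function
\[
g(y)=\sum_{x\in\cM:\ x|_S=y}f(x)\prod_{i\notin S}x_i^{e_i}\qquad(y\in Y^S)
\]
is nonzero. By minimality, it is orthogonal to every monomial whose exponents are below $k$ and are not all at least $\ell$. By interpolation again, its restriction to any line in direction $i$ is orthogonal to $1,y_i,\dots,y_i^{\ell-1}$. Such a restriction is zero or has at least $\ell+1$ nonzero values, by the Vandermonde determinant. So the support of $g$ is an $(\ell+1)$-pseudo-cube in $\cM|_S$, a contradiction.
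\end{proof}

\begin{lemma}\label{lem:model}
If $\cH(\Delta)$ lies in an $\ell$-maximum class $\cM\subseteq Y^n$ of dimension $D$, then $\Delta$ has a model of length $D$.
\end{lemma}

\begin{proof}
Since $|\cM|=|E|$, the monomials of Lemma~\ref{lem:span} are a basis of the functions on $\cM$. Let $(b_e)_{e\in E}$ be the dual basis, so that $f=\sum_e\langle f,x^e\rangle b_e$ for every $f$.

\medskip
\noindent\textbf{Step 1: a complex of length $D$.}
Call $f:\cM\to\F$ \emph{$i$-balanced} if $\sum_{x\in L\cap\cM}f(x)x_i^t=0$ for every line $L$ in direction $i$ and every $0\le t<\ell$. By Lemma~\ref{lem:span} applied to $\cM|_{[n]\setminus\{i\}}$, this holds exactly when $\langle f,x^e\rangle=0$ for all $e\in E$ with $e_i<\ell$. Hence the space $N_S$ of functions that are $i$-balanced for all $i\in S$ is
\begin{equation}\label{eq:NS}
N_S=\operatorname{span}\{b_e:\ \hi(e)\supseteq S\}.
\end{equation}
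Let $X_j=\bigoplus_{|S|=j}N_S$. Write $f[S]$ for the element $f$ of the summand $N_S$, and define
\[
\partial(f[S])=\sum_{i\in S}f[S\setminus\{i\}].
\]
This is a chain complex, and $X_j=0$ for $j>D$ by \eqref{eq:NS}. Call a polynomial \emph{low} if its degree in each variable is less than $\ell$. Every boundary in $X_0$ is orthogonal to all low polynomials.

\medskip
\noindent\textbf{Step 2: a subcomplex for each face.}
Let $\sigma\in\Delta$ and $A=\col(\sigma)$, and put $\cM_\sigma=\{x\in\cM:x|_A\in\beta(\sigma)\}$. Let $X^\sigma$ be spanned by the elements $f[S]$ for which $S\cap A=\emptyset$ and $f$ is supported on $\cM_\sigma$. This is a subcomplex, and $X^\tau\subseteq X^\sigma$ whenever $\sigma\subseteq\tau$. We claim the following.
\begin{enumerate}
\item[(i)] Every cycle of positive degree in $X^\sigma$ is a boundary in $X^\sigma$.
\item[(ii)] Every $f\in X^\sigma_0$ that is orthogonal to all low polynomials is a boundary in $X^\sigma$.
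\item[(iii)] Every linear functional on the low polynomials equals $\langle f,\cdot\rangle$ for some $f\in X_0^\sigma$.
\end{enumerate}

Let $X'$ be the larger subcomplex spanned by all $f[S]$ with $S\cap A=\emptyset$. The indicator of $\cM_\sigma$ is constant along every direction outside $A$. Multiplication by it is therefore a chain map $X'\to X^\sigma$ that fixes $X^\sigma$, and in (i) and (ii) it suffices to find a filling in $X'$. By \eqref{eq:NS},
\[
X'=\bigoplus_{e\in E}\operatorname{span}\{b_e[S]:\ S\subseteq\hi(e)\setminus A\}.
\]
If $\hi(e)\not\subseteq A$, the summand is a shift of the augmented chain complex of a nonempty simplex, so it is exact. The other summands live in degree zero. This proves (i). If $\hi(e)\subseteq A$, then $x^e$ agrees on $\cM_\sigma$ with a low polynomial, because the sides of $\beta(\sigma)$ have $\ell$ labels. So the function $f$ in (ii) has components only in the exact summands, which proves (ii).

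For (iii) it suffices to show that a low polynomial $p$ that vanishes on $\cM_\sigma$ is zero. Write $p=\sum_tp_t\,x^t$, where $x^t$ ranges over the low monomials in the variables outside $A$, and $p_t$ depends only on the variables in $A$. By Lemma~\ref{lem:span}, the function $\mathbf 1_{\beta(\sigma)}p_t$ agrees on $\cM|_A$ with a combination $r_t$ of basis monomials in the variables of $A$. Then $\sum_tr_tx^t$ is a combination of basis monomials that vanishes on $\cM$, so every $r_t$ is zero. By \eqref{eq:box}, the low polynomial $p_t$ vanishes on the entire box $\beta(\sigma)$. Hence $p_t=0$ for all $t$.

\medskip
\noindent\textbf{Step 3: the chain map.}
We construct a chain map $\psi:\Fl(\Delta)\to X$ that sends each flag with bottom $\sigma$ into $X^\sigma$. Let $\mu(p)$ be the coefficient of $\prod_ix_i^{\ell-1}$ in a low polynomial $p$. By (iii), choose $\psi(\sigma)\in X_0^\sigma$ representing $\mu$. Now let $s$ be a $j$-flag with bottom $\sigma$, and suppose that $\psi$ is defined in lower degrees. Then $\psi(\partial s)\in X^\sigma$. This element is orthogonal to all low polynomials if $j=1$, and is a cycle if $j\ge2$. By (ii) or (i), it is the boundary of some element of $X^\sigma_j$, which we take as $\psi(s)$.

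\medskip
\noindent\textbf{Step 4: the cells.}
The space $N_S$ is the direct sum, over $y\in Y^{[n]\setminus S}$, of its subspaces of functions supported on extensions of $y$. Choose a basis of each subspace, and call $y$ the \emph{position} of these basis elements. The boundary of a basis element involves only positions that extend its own. Thus the basis elements whose positions have an entry in $Z$ span a subcomplex. Let $Q$ be the quotient of $X$ by it, with the remaining basis elements as cells, and let $\varphi$ be induced by $\psi$.

Let $\lambda(q)$ be the set of vertices of $\Delta$ that appear in the position of $q$, each in the coordinate of its color. This set is rainbow, and (M1) holds. Condition (M2) holds because $\sigma$ is the only point of $\beta(\sigma)$ with no entry in $Z$. Finally, put
\[
\varepsilon(f)=\Big\langle f,\ \prod_{i=1}^n\prod_{a\in Z}(x_i-a)\Big\rangle .
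\]
The polynomial here is low, vanishes at each point with an entry in $Z$, and has $\mu$-value $1$. So $\varepsilon$ is well defined on $Q_0$, vanishes on boundaries, and satisfies (M3).
\end{proof}

\paragraph{The Shortening.}
Cycles and homology of simplicial complexes are reduced from here on.

\begin{lemma}\label{lem:short}
\begin{enumerate}
\item[(a)] A complex with two vertices of the same color has no model of length $0$.
\item[(b)] Let $\Delta\subseteq\Delta'$ be finite colored complexes, and let $D\ge1$. Suppose that for every rainbow set $\lambda$ of vertices of $\Delta'$, every $(D-1)$-cycle of $\Delta-\lambda$ is a boundary in $\Delta'-\lambda$. If $\Delta'$ has a model of length $D$, then $\Delta$ has a model of length $D-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $Q_1=0$, the flag $\emptyset\subsetneq\{v\}$ gives $\varphi(\{v\})=\varphi(\emptyset)$ for every vertex $v$. By (M3), this element involves some cell $q$. By (M2), the rainbow set $\lambda(q)$ contains every vertex, which is impossible.

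(b) Take a model of $\Delta'$ of length $D$. Fix a cell $q$ of degree $D$, put $\lambda=\lambda(q)$, and let $c_q(s)$ be the coefficient of $q$ in $\varphi(s)$. The flags whose bottom is not contained in $\lambda$ span a subcomplex $\Fl^\lambda(\Delta')$. The functional $c_q$ vanishes on this subcomplex by (M2), and it vanishes on boundaries because $Q_{D+1}=0$.

The flags of $\Delta'$ are the simplices of a cone with apex $\emptyset$. The flags in $\Fl^\lambda(\Delta')$ are the chains in the poset of faces not contained in $\lambda$. The order-preserving map $\sigma\mapsto\sigma\setminus\lambda$ gives a deformation retraction of this poset onto the poset of nonempty faces of $\Delta'-\lambda$. The long exact sequence of the pair therefore gives
\[
H_D\big(\Fl(\Delta')/\Fl^\lambda(\Delta')\big)\cong\widetilde H_{D-1}(\Delta'-\lambda).
\]
The same holds for $\Delta$, and the two isomorphisms commute with inclusion. By the hypothesis, every $D$-cycle of $\Fl(\Delta)/\Fl^\lambda(\Delta)$ becomes a boundary in $\Fl(\Delta')/\Fl^\lambda(\Delta')$. So $c_q$ vanishes on all these cycles. It follows that $c_q=a_q\partial$ on $\Fl_D(\Delta)$, for some functional $a_q$ on $\Fl_{D-1}(\Delta)$ that vanishes on $\Fl^\lambda_{D-1}(\Delta)$.

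Do this for every cell $q$ of degree $D$, and define $T:\Fl_{D-1}(\Delta)\to Q_D$ by $T(s)=\sum_qa_q(s)\,q$. Then $T\partial=\varphi_D$ on $\Fl_D(\Delta)$. Moreover, $T(s)$ involves only cells $q$ for which $\lambda(q)$ contains the bottom of $s$.

Now delete $Q_D$, restrict $\varphi$ and the sets $\lambda(q)$ to $\Delta$, and replace $\varphi_{D-1}$ by
\[
\varphi'_{D-1}=\varphi_{D-1}-\partial T .
\]
We have $\varphi'_{D-1}\partial=\partial\varphi_D-\partial T\partial=0$ and $\partial\varphi'_{D-1}=\partial\varphi_{D-1}$, so the result is a chain map. Condition (M2) is preserved because of (M1), and (M3) is preserved because $\varepsilon\partial=0$.
\end{proof}

\paragraph{The Rich Complex.}
We write $*$ for the join, so that $v*K$ is the cone over $K$ with apex $v$. For a color $c$, call a finite colored complex \emph{$c$-admissible} if it has no vertex of color $c$ and shatters no set $S\setminus\{c\}$ with $c\in S\in\cF$. The complex $\{\emptyset\}$ is always $c$-admissible.

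\begin{definition}
A colored complex $\Gamma$ with colors in $C\subseteq[n]$ is \emph{rich on $C$} if the following holds. For every $c\in C$ and every $c$-admissible subcomplex $K\subseteq\Gamma$, infinitely many vertices $v$ of color $c$ satisfy $v*K\subseteq\Gamma$.
\end{definition}

\begin{lemma}\label{lem:exists}
There is an $\cF$-free complex that is rich on $[n]$.
\end{lemma}

\begin{proof}
Attach to an $\cF$-free complex a cone over a $c$-admissible subcomplex $K$, with a new apex $v$ of color $c$. The result is still $\cF$-free. Indeed, a pseudo-cube on $S\in\cF$ would have to use $v$, and its slice at $v$ would be a pseudo-cube of $K$ on $S\setminus\{c\}$.

Start from $\{\emptyset\}$. In each round, attach such a cone for every admissible pair $(c,K)$ present at the start of the round. The union over all rounds is rich, and it is $\cF$-free because pseudo-cubes are finite.
\end{proof}

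Two operations preserve richness. The first is the deletion of finitely many vertices. For the second, let $J\subseteq\Gamma$ be a subcomplex whose entire vertex set is rainbow, with color set $\col(J)$, and put
\[
\lk(J)=\{\gamma\in\Gamma:\ \col(\gamma)\cap\col(J)=\emptyset,\ \text{and }\gamma\cup\alpha\in\Gamma\text{ for all }\alpha\in J\}.
\]
Then $\lk(J)$ is rich on $C\setminus\col(J)$. To see this, let $c\in C\setminus\col(J)$, and let $K\subseteq\lk(J)$ be $c$-admissible. A pseudo-cube uses at least two vertices of each of its colors, so $K*J$ shatters the same sets as $K$. Thus $K*J$ is $c$-admissible, and every cone over it in $\Gamma$ gives a cone over $K$ in $\lk(J)$.

The next lemma is where the matching number enters. It is modeled on results that derive connectivity from the existence of cones over all small vertex sets \cite{Mes01,Bar23}. Here cones are available only over admissible subcomplexes. Let $\nu(C)$ be the matching number of $\{S\in\cF:S\subseteq C\}$, and put $\eta(C)=|C|-\nu(C)$.

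\begin{lemma}\label{lem:connected}
If $\Gamma$ is rich on $C$, then $\widetilde H_j(\Gamma)=0$ for all $j\le\eta(C)-2$.
\end{lemma}

\begin{proof}
We use induction on $|C|$. If $C=\emptyset$, then $j\le-2$ and there is nothing to prove. Otherwise fix $c\in C$, and let $z$ be a $j$-cycle with $j\le\eta(C)-2$.

\medskip
\noindent\textbf{Step 1: removing the color $c$.}
Write $z=z'+\sum_vv*z_v$, where $v$ ranges over vertices of color $c$ and $z'$ avoids this color. Each $z_v$ is a $(j-1)$-cycle in the link of $v$, which is rich on $C\setminus\{c\}$. Since $\eta(C\setminus\{c\})\ge\eta(C)-1$, induction gives $z_v=\partial y_v$ for a chain $y_v$ in that link. Now $\partial(v*y_v)=y_v+v*z_v$, so $z$ is homologous to $z'+\sum_vy_v$. We may therefore assume that $z$ lies in a finite subcomplex $\Theta$ with no vertex of color $c$. Let $V$ be the vertex set of $\Theta$.

\medskip
\noindent\textbf{Step 2: a partial cone.}
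Call a face $\tau\in\Theta$ \emph{heavy} if $\col(\tau)\supseteq S\setminus\{c\}$ for some $S$ with $c\in S\in\cF$, and \emph{light} otherwise. The light faces form a $c$-admissible subcomplex. Choose a vertex $u$ of color $c$ that is the apex of a cone over it. For $\tau\in\Theta$, put
\[
J_\tau=\{\alpha:\alpha\subseteq\tau\}\cup\{\alpha\cup\{u\}:\alpha\subseteq\tau\text{ is light}\},
\qquad
\Gamma_\tau=\lk(J_\tau)-V .
\]
The complex $\Gamma_\tau$ is rich on $C_\tau=C\setminus(\col(\tau)\cup\{c\})$, and $\Gamma_{\tau'}\subseteq\Gamma_\tau$ whenever $\tau\subseteq\tau'$. If $\tau$ is heavy, then $C\setminus C_\tau$ contains a member of $\cF$. Hence $\nu(C_\tau)\le\nu(C)-1$, that is,
\begin{equation}\label{eq:heavy}
\eta(C_\tau)\ge\eta(C)-|\tau|\qquad\text{for heavy }\tau .
\end{equation}

\medskip
\noindent\textbf{Step 3: filling the cycle.}
The complex $\Omega=\bigcup_{\tau\in\Theta}J_\tau*\Gamma_\tau$ satisfies $\Theta\subseteq\Omega\subseteq\Gamma$, so it suffices to show that $\widetilde H_j(\Omega)=0$. The faces of $\Omega$ whose intersection with $V$ is $\tau$ are the sets $\tau\cup\gamma$, where $\gamma\in u*\Gamma_\tau$ if $\tau$ is light, and $\gamma\in\Gamma_\tau$ if $\tau$ is heavy.

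Filter the augmented chain complex of $\Omega$ by the number of vertices that a face has in $V$. Each successive quotient is a direct sum, with one summand for each $\tau\in\Theta$ of the given size. For light $\tau$, the summand is a shift of the augmented chain complex of a cone, so it is exact. For heavy $\tau$, its homology in degree $j$ is $\widetilde H_{j-|\tau|}(\Gamma_\tau)$, which vanishes by \eqref{eq:heavy} and induction. Thus no quotient has homology in degree $j$, and the long exact sequences give $\widetilde H_j(\Omega)=0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\Gamma$ be the complex of Lemma~\ref{lem:exists}, and let $\eta=n-\nu(\cF)\ge1$. We choose finite subcomplexes $\Delta_0\subseteq\dots\subseteq\Delta_{\eta-1}$ of $\Gamma$ such that $\Delta_t$ has no model of length $t$. By Lemma~\ref{lem:short}(a), we can take $\Delta_0$ to consist of two vertices of the same color.

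Let $1\le t\le\eta-1$, and let $V$ be the vertex set of $\Delta_{t-1}$. For each $W\subseteq V$, fix a basis of the $(t-1)$-cycles of $\Delta_{t-1}-W$. For each basis cycle $z$, choose $n+1$ chains in $\Gamma-W$ with boundary $z$, no two of which share a vertex outside $V$. They can be chosen one at a time. After deleting $W$ and the vertices outside $V$ that were already used, the complex still contains $z$ and is still rich, so Lemma~\ref{lem:connected} applies. Let $\Delta_t$ be generated by $\Delta_{t-1}$ and all the chosen chains.

A rainbow set $\lambda$ has at most $n$ vertices. So each basis cycle for $W=\lambda\cap V$ has a chosen filling that avoids $\lambda$. By Lemma~\ref{lem:short}(b), a model of $\Delta_t$ of length $t$ would give a model of $\Delta_{t-1}$ of length $t-1$. Hence $\Delta_t$ has no such model.

The class $\cH=\cH(\Delta_{\eta-1})$ $\ell$-shatters no member of $\cF$, by Lemma~\ref{lem:class}. A model of a given length is also a model of every greater length, so $\Delta_{\eta-1}$ has no model of length at most $\eta-1$. Lemma~\ref{lem:model} now gives $\comp_\ell(\cH)\ge\eta$.
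\end{proof}

\subsection{Discussion and Open Problems}\label{sec:discussion}

\paragraph{When embedding costs nothing.}
Let $\mathrm{cov}(\cF)$ be the least size of a set that meets every member of $\cF$. Among classes that $\ell$-shatter no member of $\cF$, the largest $\ell$-DS dimension is $n-\mathrm{cov}(\cF)$. Indeed, the complement of a shattered set is a cover, and a full product on the complement of a smallest cover attains the bound. By Theorem~\ref{thm:main}, passing to maximum classes raises the worst-case dimension by exactly $\mathrm{cov}(\cF)-\nu(\cF)$. In particular, there is no loss precisely when $\cF$ has the K\H{o}nig property $\mathrm{cov}(\cF)=\nu(\cF)$.

\paragraph{Maximal and maximum classes.}
Fix $d\ge1$. On $d+1$ points, every class of dimension $d$ extends to a maximum class of dimension $d$ after $\ell$ labels are added. This fails for every $n\ge d+2$. Consequently, for such $n$ and all sufficiently large alphabets, some inclusion-maximal classes of dimension $d$ fall short of \eqref{eq:sauer}.

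\paragraph{Additional coordinates.}
One could allow the maximum class $\cM$ to have more coordinates, and ask only that a projection $\cM|_A$ contain $\cH$. This does not help. The basis monomials in the variables of $A$ are independent on $\cM$, and hence on $\cM|_A$. So $\cM|_A$ is itself maximum, of dimension $\min(D,|A|)$.

\paragraph{The size of the alphabet.}
The lower bound uses a finite alphabet whose size depends on $n$, and we have not tried to control that size. It would be interesting to know how many labels are needed for a lower bound linear in $n$. The theorem does not address the binary embedding question of \cite{CCHMY24}.

\section{Implications for Small Alphabets}\label{sec:small}

Lemma~\ref{lem:model} also applies to explicit complexes with only two vertices of each color. For lists, this gives a lower bound over $\ell+1$ labels, the fewest for which the $\ell$-DS dimension can be positive.

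\begin{theorem}[Small alphabets]\label{thm:small}
For all $\ell,m\ge1$ there is a class $\cH$ on $n\le11^{m+1}$ points with
\[
\DS_\ell(\cH)\le1\qquad\text{and}\qquad\comp_\ell(\cH)\ge m/2 .
\]
It uses $\ell+1$ labels if $\ell\ge2$, and at most $n+2$ labels if $\ell=1$.
\end{theorem}

Thus the embedding of binary classes of dimension one in maximum classes of dimension one has no analogue even for three labels and lists of size two.

\subsection{Overview of the Proof}

We use a finite version of the partial class of large-margin halfspaces \cite{AHHM21}. Its complex receives a map from the $m$-sphere under which antipodal points carry conflicting labels. Obstructions of this kind appear in the binary setting in \cite{CCHMY24,CMW25}, and Lemma~\ref{lem:model} makes them available here. A model of length $D$ yields a chain complex of length $2D$ with a free involution. The standard homological proof of the Borsuk--Ulam theorem \cite{Wal83} then gives $m\le2D$.

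\subsection{Complete proof of Theorem~\ref{thm:small}}

\paragraph{The Complex.}
Let $\cN$ be a maximal $1/5$-separated subset of the unit sphere in $\mathbb R^{m+1}$. Every point of the sphere is within $1/5$ of $\cN$, and comparing volumes gives $n:=|\cN|\le11^{m+1}$. The colors are the points $p\in\cN$. Color $p$ has two \emph{opposite} vertices $(p,+)$ and $(p,-)$, located at $p$ and $-p$. For $y\in\cN$, let $\sigma_y$ consist of the vertices located within $3/5$ of $y$. Let $\Delta$ consist of all subsets of the sets $\sigma_y$.

Two locations in a common face are at distance at most $6/5<\sqrt2$, so they have positive inner product. Hence the faces are rainbow. Moreover, in a face with two given colors, the product of the two signs is determined. There are thus at most two such faces, and $\Delta$ shatters no pair. By Lemma~\ref{lem:class}, $\cH=\cH(\Delta)$ has $\DS_\ell(\cH)\le1$. It uses the stated number of labels, since $\Delta$ has at most $n$ maximal faces. By Lemma~\ref{lem:model}, it remains to show that a model $(Q,\varepsilon,\lambda,\varphi)$ of $\Delta$ of length $D$ must have $m\le2D$.

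\paragraph{The Equivariant Map.}
Take a centrally symmetric triangulation of the sphere with simplices of diameter at most $1/5$. Assign to each of its vertices $v$ a vertex $g(v)$ of $\Delta$ located within $1/5$ of $v$, so that $g(v)$ and $g(-v)$ are opposite. By the triangle inequality, $g$ maps every simplex into some $\sigma_y$.

Let $\Sigma$ be the barycentric subdivision of the triangulation, and let $\Ch(\Sigma)$ be its chain complex. Applying $g$ to flags, and sending flags with a repeated image to zero, gives a chain map $\Ch(\Sigma)\to\Fl(\Delta)$. Let $\psi:\Ch(\Sigma)\to Q$ be its composition with $\varphi$. Suppose $s$ is a simplex of $\Sigma$ and $v$ is a vertex of its bottom. By (M2), the images of the faces of $s$ involve only cells $q$ with $g(v)\in\lambda(q)$. Likewise, the images of the faces of $-s$ involve only cells $q$ with $g(-v)\in\lambda(q)$.

Let $U\subseteq Q\otimes Q$ be spanned by the products $q\otimes q'$ of cells for which $\lambda(q)\cup\lambda(q')$ is not rainbow. This is a subcomplex by (M1), and it vanishes above degree $2D$. Swapping the factors is a chain map of $U$ that fixes no basis element.

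There is a chain map $\delta:\Ch(\Sigma)\to\Ch(\Sigma)\otimes\Ch(\Sigma)$ such that $\delta(x)=x\otimes(-x)$ for vertices $x$, $\delta(s)\in\Ch(s)\otimes\Ch(-s)$ for simplices $s$, and $\delta(-s)$ is the swap of $\delta(s)$. Here $-s$ denotes the antipodal simplex. The map is defined by induction on dimension, on one simplex from each antipodal pair, using that $\Ch(s)\otimes\Ch(-s)$ has the homology of a point. Then $\theta=(\psi\otimes\psi)\delta$ maps $\Ch(\Sigma)$ into $U$ and commutes with the two involutions.

\paragraph{The Dimension Bound.}
On either complex, let $\kappa$ be the identity plus the involution, so that $\kappa^2=0$. Let $a_0$ be a vertex of $\Sigma$. The sphere has no reduced homology below degree $m$, so there are chains $a_1,\dots,a_m$ with $\partial a_j=\kappa a_{j-1}$.

The swap acts freely on the basis of $U$. So every functional $c$ on $U_j$ with $c\kappa=0$ has the form $c'\kappa$. We can therefore choose functionals $c_j$ on $U_j$, one after another, with
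\[
c_0\kappa=\varepsilon\otimes\varepsilon,\qquad c_j\kappa=c_{j-1}\partial\quad(j\ge1).
\]
At each step $c_{j-1}\partial\kappa=c_{j-1}\kappa\partial=0$, because $\varepsilon\partial=0$ and $\partial^2=0$. For $1\le j\le m$ we obtain
\[
c_j\kappa\theta(a_j)=c_{j-1}\theta(\partial a_j)=c_{j-1}\kappa\theta(a_{j-1}).
\]
Hence $c_m\kappa\theta(a_m)=(\varepsilon\otimes\varepsilon)\theta(a_0)=1$, by (M3). It follows that $U_m\ne0$, and so $m\le2D$. \qed

\end{document}
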